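\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\numberwithin{equation}{section}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\FF{\mathbb{F}}
\def\bE{\mathbf{E}}\def\bP{\mathbf{P}}
\def\calE{\mathcal{E}}\def\calF{\mathcal{F}}\def\calL{\mathcal{L}}
\def\calM{\mathcal{M}}\def\calP{\mathcal{P}}\def\calQ{\mathcal{Q}}
\def\calR{\mathcal{R}}\def\calV{\mathcal{V}}
\def\eps{\varepsilon}

\begin{document}
\title{The Computational Breakdown Point of Community Detection on Mixture Multi-layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $L$ sparse networks on $n$ common nodes. A fraction $1-\eps$ of them follow a mixture multi-layer stochastic block model with edge probabilities of order $p$, and an adversary chooses the others. For every $\eps<1$, the genuine layers can be estimated consistently as soon as $Lnp\to\infty$. For efficient methods the answer is different. We give a polynomial-time algorithm whose limiting risk at this sparsity is at most an explicit step function $V(\eps)$, defined through the equitable partitions of the model. We prove that low-degree polynomials cannot improve on $V(\eps)$ until the layers are denser by a factor of about $\sqrt L$. From that density on, a second polynomial-time algorithm is consistent for every $\eps<1$. The first jump of $V$ is thus a computational breakdown point. It equals $1/4$ for two equal communities with out-in ratio $1/2$. For two communities we also derive hardness from the noisy XOR conjecture.
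\end{abstract}

\section{Introduction}

A multi-layer network records several relations among the same entities, such as trade in different products among the same countries. One layer is often too sparse to show any community, so layers must be pooled. Pooling helps only if one knows which layers are related \citep{debacco}. \citet{jing} formalized this problem as the mixture multi-layer stochastic block model (MMSBM), in which each layer belongs to one of $m$ hidden classes and each class has its own local communities. Their tensor method TWIST recovers classes and communities when $Lnp\gg\log^4n$, provided that the sum of all layers gives a warm start.

Much has been learned since. \citet{fan} analyzed an alternating minimization method, \citet{lyu} found the optimal error exponent for classifying layers, and \citet{pensky} treated groups of layers that share only a subspace. Without a warm start, bias-adjusted spectral clustering works once $\sqrt Lnp$ exceeds a logarithmic factor \citep{leilin}. \citet{lzz} gave low-degree evidence that this loss of $\sqrt L$ is unavoidable for an even mixture of assortative and disassortative layers.

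In these works every layer obeys the model. Yet a collection of networks may well contain layers that are unrelated to the rest, or faulty, or fabricated. Robust community detection has been studied mainly for one graph with corrupted nodes or edges \citep{caili,hopkins}. There, corrupting a constant fraction of the data already rules out consistency. Closer to our problem is learning from untrusted batches \citep{qiao,clm,jain}, since a layer is a batch of edges. The efficient learners for unstructured distributions need about $n^2$ edges in total, whereas $Lnp\to\infty$ provides barely more than $n$.

An example shows what is at stake. Let the genuine layers have two equal communities, with probability $p(1+\lambda)/2$ inside and $p(1-\lambda)/2$ across. An adversary can insert layers of the same density that have only crossing edges. When their share reaches $\eps=\lambda/(1+\lambda)$, the sum of all layers has constant mean. A smaller adversary cannot do this, but it has many other options. It can erase the signal on some of the nodes, plant stronger false communities, or tailor its layers to the noise in the genuine ones. We show that none of these attacks works. Exact cancellation is the cheapest way to stop an efficient algorithm, and the same holds in every MMSBM once cancellation is defined properly.

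We make three contributions.

First, we give a polynomial-time algorithm whose limiting risk, against all adversaries and whenever $Lnp\to\infty$, is at most an explicit function $V(\eps)$. It needs no warm start and no logarithmic factor. It is consistent for all $\eps$ below an explicit number $\eps_*$, which can be anything from $0$ to $1$.

Second, we prove the matching lower bound $V(\eps)$ for polynomial estimators of degree $o(1/(Ln^2p^2))$. For two communities we support it by a reduction from noisy XOR.

Third, we show that the obstacle is purely computational and disappears in denser networks. For every $\eps<1$, consistency is possible in exponential time if $Lnp\to\infty$, and in polynomial time if $\sqrt Lnp\gg\log^2n$. The limiting risks are as follows, where the optimality of $V(\eps)$ is meant in the low-degree sense.
\begin{center}
\begin{tabular}{lcc}
\toprule
Degree of one layer & Any estimator & Efficient estimators\\
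\midrule
$1/L\ll np\ll 1/(\sqrt L\,{\rm polylog}\,n)$ & $0$ & $V(\eps)$\\
$np\gg\log^2n/\sqrt L$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Robustness is known to have a computational price in other problems, such as sparse mean estimation \citep{dks}. Here there is no price in the order of the sparsity until $\eps$ reaches $\eps_*$, and the price then jumps to about $\sqrt L$.

Section~\ref{sec:model} defines the model and the function $V$. Section~\ref{sec:method} describes the algorithms, and Section~\ref{sec:prelim} collects the tools. The main theorems are in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:ex} and a discussion in Section~\ref{sec:disc}. Section~\ref{sec:proofs} contains the proofs.

\section{Model framework}\label{sec:model}

\subsection{The MMSBM with arbitrary layers}

The nodes $i\in[n]$ have independent global labels $z_i\in[K]$ with $\PP(z_i=a)=\rho_a$. Put $\calV_a=\{i:z_i=a\}$. Independently, each layer $l\in[L]$ is \emph{genuine of class} $s\in[m]$ with probability $(1-\eps)\pi_s$, where $\sum_s\pi_s=1$, and is \emph{arbitrary} with probability $\eps$. Let $G_s$ be the set of layers of class $s$, and let $G=\bigcup_sG_s$. For $l\in G_s$ the symmetric adjacency matrix has conditionally independent entries
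$$
A_l(i,j)\sim{\rm Bern}\big(p\,\Theta_l(i,j)\big),\qquad \Theta_l(i,j)=B_s(z_i,z_j),\qquad i\le j.
$$
An adversary sees all labels and all genuine layers. It then fills the other layers with any symmetric binary matrices. We observe $A_1,\dots,A_L$ and do not know $G$.

The local communities of class $s$ are obtained by merging labels with equal rows in $B_s$. For $\eps=0$ this is the model of \citet{jing}, written in terms of global communities. The following condition is assumed throughout.

\begin{condition}
As $n\to\infty$:
\begin{itemize}
\item[(A1)] The parameters $K$, $m$, $\rho_a>0$, $\pi_s>0$, $B_s$ and $\eps\in[0,1)$ are fixed.
\item[(A2)] The matrices $B_s\in[0,1]^{K\times K}$ are symmetric, nonzero and distinct. No two labels have equal rows in all of them.
\item[(A3)] The scale $p\le1$ is known, $L\le n$, $L\to\infty$ and $d:=Lnp\to\infty$.
\end{itemize}
\end{condition}

The requirement $d\to\infty$ cannot be weakened. For bounded $d$, a constant fraction of the nodes have no genuine edge.

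\subsection{Loss, local memberships and global memberships}

The arbitrary layers may form a majority and may imitate another MMSBM. We therefore ask for an estimate $\widehat\Theta_l$ of every layer and score only the genuine ones:
$$
\calL(\widehat\Theta)=\frac1{(1-\eps)Ln^2}\sum_{l\in G}\|\widehat\Theta_l-\Theta_l\|_{\rm F}^2,\qquad
{\rm Risk}(\widehat\Theta)=\sup_{\rm adversaries}\EE\,\calL(\widehat\Theta).
$$
An estimator is \emph{consistent} if its risk tends to zero.

Consistency yields the memberships in the usual way. Distinct rows of $\Theta_l$ are at distance of order $\sqrt n$. So approximate K-means on the rows of $\widehat\Theta_l$ finds the local communities up to $o(n)$ nodes, for all but $o(L)$ genuine layers \citep[Lemma~5.3]{leirinaldo}. Two such layers have estimates at distance $o(n)$ exactly when they have the same class. If $\eps<(1-\eps)\min_s\pi_s$, the arbitrary layers are too few to form a cluster as large as a class. The $m$ classes are then identified, and intersecting their local communities gives the global ones.

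\subsection{Equitable partitions and the breakdown point}

Let $\calQ$ be a partition of the label set $[K]$. Define its averaging matrix by $\Pi(a,b)=\rho_b/\sum_{b'\in Q}\rho_{b'}$ if $a$ and $b$ lie in the same cell $Q$, and $\Pi(a,b)=0$ otherwise. Then $\bar B_s=\Pi B_s\Pi^\top$ is the block average of $B_s$.

\begin{definition}
The partition $\calQ$ is \emph{equitable} if $B_s\Pi^\top=\bar B_s$ for all $s$. By symmetry this is the same as $\Pi B_s=\bar B_s$.
\end{definition}

In words, labels in one cell have the same expected number of edges to each cell, in every class. Given an equitable $\calQ$, divide the classes into \emph{groups} $g$ according to the value of $\bar B_s$. Write $\bar B_g$ for the common value and $\pi_g=\sum_{s\in g}\pi_s$. With $0/0=0$, define
\begin{align*}
c_g&=\max_{a,b}\frac{\sum_{s\in g}\pi_sB_s(a,b)}{\bar B_g(a,b)},\qquad c(\calQ)=\sum_gc_g,\\
v(\calQ)&=\sum_{s}\pi_s\sum_{a,b}\rho_a\rho_b\big(B_s(a,b)-\bar B_s(a,b)\big)^2.
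\end{align*}
Taking block averages shows that $c_g\ge\pi_g$, with equality exactly when $\sum_{s\in g}\pi_sB_s=\pi_g\bar B_g$. The difference $c_g-\pi_g$ is the least weight of extra layers that can bring the mean of the group to $\bar B_g$. Thus $c(\calQ)$ is the cost of hiding everything finer than $\calQ$, and $v(\calQ)$ is the amount of signal hidden.

\begin{definition}
The risk curve and the computational breakdown point are
\begin{align*}
V(\eps)&=\max\big\{v(\calQ):\ \calQ\text{ equitable},\ (1-\eps)c(\calQ)\le1\big\},\\
\eps_*&=\min\big\{1-1/c(\calQ):\ \calQ\text{ equitable with fewer than $K$ cells}\big\},
\end{align*}
where $\eps_*=1$ if the last set is empty.
\end{definition}

The partition into singletons is equitable, with $c=1$ and $v=0$. By (A2), every other partition has $v>0$. Hence $V(\eps)=0$ if and only if $\eps<\eps_*$.

\section{Methodology}\label{sec:method}

Both algorithms start from $X_l=A_l/p$ and replace $X_l$ by zero if its entries sum to more than $2n^2$. From now on $X$ denotes this trimmed tensor. Both algorithms finish by clipping their estimates to $[0,1]$.

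\subsection{Alternating cut refinement (ACR)}

For an $n\times n\times L$ tensor $Y$ and sets $S,T\subseteq[n]$ and $U\subseteq[L]$, write
$$
Y[S,T,U]=\frac1{n^2L}\sum_{i\in S,\,j\in T,\,l\in U}Y_l(i,j).
$$
ACR maintains a partition $\calP$ of the nodes and a partition $\calR$ of the layers. Each starts with a single cell. A \emph{block} is a product $P\times P'\times R$ with $P,P'\in\calP$ and $R\in\calR$.

\begin{itemize}
\item {\bf Step 1: Residual.} Let $\bar X$ be the tensor of block averages of $X$. Put $Y=(X-\bar X)/(1+\bar X)^{3/2}$ entrywise.

\item {\bf Step 2: Two kinds of cuts.} In every block, use (T1) of Section~\ref{sec:tools} to solve the matrix problems
\begin{equation}\label{eq:cuts}
\max_{S\subseteq P,\,T\subseteq P'}\big|Y[S,T,R]\big|\qquad\text{and}\qquad
\max_{S\subseteq P,\,U\subseteq R}\big|Y[S,P',U]\big|
\end{equation}
within a constant factor. The \emph{score} of $(\calP,\calR)$ is the sum of all values found.

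\item {\bf Step 3: Refinement.} Refine $\calP$ and $\calR$ by all the sets found. Return to Step 1, unless $n$ rounds have been run or one of the new partitions has more than $d^{1/7}$ cells.

\item {\bf Step 4: Estimation.} Select the scored pair $(\calP,\calR)$ with the least score. On each $P\times P'$, let $\widehat\Theta_l$ be the average of $X_l$ over $P\times P'$.
\end{itemize}
ACR runs in polynomial time. It uses no model parameter other than $p$.

\subsection{Certified pooling}

Let $\gamma_2(Z)$ be the least value of $\max_{i,j}\|u_i\|\|v_j\|$ over all factorizations $Z(i,j)=\langle u_i,v_j\rangle$. For a positive semidefinite $M$ indexed by ordered pairs of nodes, define a seminorm on $n\times n$ matrices by
$$
\|Y\|_M^2=n^{-4}\sum_{i,j,i',j'}M_{(i,j),(i',j')}Y(i,j)Y(i',j')=n^{-4}\langle M^\sharp,Y\otimes Y\rangle,
$$
where $M^\sharp_{(i,i'),(j,j')}=M_{(i,j),(i',j')}$. We use two families. The family $\calM_0$ consists of the rank-one forms $\|Y\|_M^2=(u^\top Yv/n^2)^2$ with $u,v\in\{\pm1\}^n$. It is contained in the family $\calM_1=\{M\succeq0:\gamma_2(M^\sharp)\le1\}$. Choose $\calM\in\{\calM_0,\calM_1\}$ and $\zeta\in(0,1)$.

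\begin{itemize}
\item {\bf Step 1: Affinities.} Find $W\in[0,1]^{L\times L}$ that minimizes, up to an additive error $\zeta$,
$$
F(W)=\frac1{L^2}\sum_{l,k}(1-W_{lk})+\frac1{\zeta L^2}\sup_{M\in\calM}\sum_{l,k}W_{lk}\|X_l-X_k\|_M^2.
$$
\item {\bf Step 2: Pooling.} Put $\mu_l=\sum_kW_{lk}X_k/\sum_kW_{lk}$, with $0/0=0$. Let $\widehat\Theta_l$ be the Euclidean projection of $\mu_l$ onto $\{Z:\gamma_2(Z)\le\sqrt K\}$.
\end{itemize}
With $\calM_0$ this takes exponential time. With $\calM_1$, the supremum and the projection are semidefinite programs and $F$ is convex, so it takes polynomial time.

\subsection{Features of the two methods}

\subsubsection*{Alternating between nodes and layers}
Like TWIST, ACR lets information about nodes and information about layers improve each other. It never searches over three sets at once, which would be a hard tensor problem. The second cut in \eqref{eq:cuts} forces each block average to agree with the genuine layers in the block. The first cut forces the pooled layers to look constant on the block. Since an adversary can only add edges to a pool, it must pay in layers for any structure that stays hidden.

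\subsubsection*{Origins of the ingredients}
ACR is a regularity algorithm. Finding irregular cuts through Grothendieck's inequality is due to \citet{alonnaor}. The use of a bounded potential, which tolerates dense spots in a sparse graph, follows \citet{scott}. Our passage from mixed cells to an equitable partition resembles the theory of fractional isomorphism \citep{ramana}. Certified pooling is a form of list-decodable learning \citep{csv}. It is related to the self-representation program of \citet{scv}, and its certificate is the Cauchy--Schwarz bound used for random 3-XOR and tensor completion \citep{barak}.

\section{Preliminary results}\label{sec:prelim}

\subsection{Notation and cited tools}\label{sec:tools}

The letter $C$ and the $O(\cdot)$ notation hide constants that depend only on the parameters in (A1). We write $\|\cdot\|$ for the spectral norm and $\|Y\|_{\infty\to1}=\max u^\top Yv$ over sign vectors $u,v$. We use four known results.
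\begin{itemize}
\item[(T1)] Given a real matrix, one can find in deterministic polynomial time a submatrix whose entry sum, in absolute value, is at least an absolute constant times the largest possible \citep{alonnaor}.
\item[(T2)] Grothendieck's inequality: $\langle Y,Z\rangle\le2\gamma_2(Z)\|Y\|_{\infty\to1}$.
\item[(T3)] Let $Z_k$ be independent, centered, symmetric $N\times N$ matrices with $N\ge2$, and let $\sigma^2=\|\sum_k\EE Z_k^2\|$. If $\|Z_k\|\le b$, then $\PP(\|\sum_kZ_k\|\ge t)\le2N\exp\{-t^2/(2\sigma^2+2bt/3)\}$ \citep{tropp12}.
\item[(T4)] Without the bound $b$, one has $\EE\|\sum_kZ_k\|\le C\sigma\sqrt{\log N}+C\log N\,(\EE\max_k\|Z_k\|^2)^{1/2}$ \citep{tropp16}.
\end{itemize}

\subsection{Concentration of the genuine layers}

\begin{lemma}[Discrepancy]\label{lem:disc}
With probability tending to one, the following event $\calE$ holds:
\begin{equation}\label{eq:disc}
\big|(X-\Theta)[S,T,U]\big|\le Cd^{-1/2}\qquad\text{for all }S,T\subseteq[n]\text{ and }U\subseteq G,
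\end{equation}
and all $|\calV_a|/n$ and $|G_s|/L$ are within $L^{-1/4}$ of $\rho_a$ and $(1-\eps)\pi_s$, respectively.
\end{lemma}

\begin{lemma}[Certificate]\label{lem:cert}
Suppose that $\delta=\log^2n/(\sqrt Lnp)\to0$. With probability tending to one,
$$
\sup_{M\in\calM_1}\frac1L\sum_{l\in G}\|X_l-\Theta_l\|_M^2\le\delta^{2/3}.
$$
\end{lemma}

These events concern only the genuine layers. The rest of the analysis of both algorithms is deterministic, so it covers all adversaries at once.

\subsection{Deterministic guarantees}

\begin{lemma}[Regularity]\label{lem:reg}
For the pair selected by ACR, the sum over all blocks of the two maxima in \eqref{eq:cuts} tends to zero, uniformly over all inputs.
\end{lemma}

\begin{lemma}[Pooling]\label{lem:pool}
Suppose that $\calE$ holds and that $\sup_{M\in\calM}L^{-1}\sum_{l\in G}\|X_l-\Theta_l\|_M^2\le\zeta^2$. Then, for large $n$, certified pooling has $\calL(\widehat\Theta)\le C\zeta^{1/4}$.
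\end{lemma}

\section{Main results}\label{sec:main}

\subsection{Efficient estimation at the optimal sparsity}

\begin{theorem}[Risk of ACR]\label{thm:upper}
The ACR estimator satisfies
$$
\limsup_{n\to\infty}{\rm Risk}(\widehat\Theta)\le V(\eps).
$$
In particular, it is consistent whenever $\eps<\eps_*$.
\end{theorem}

We compare this with earlier guarantees.
\begin{itemize}
\item The warm start of \citet{jing} requires $\sum_s\pi_sB_s$ to have distinct rows. This implies $\eps_*>0$, because $c(\calQ)=1$ makes that matrix constant on the blocks of $\calQ$. For fixed parameters, Theorem~\ref{thm:upper} therefore gives consistency in their setting without the factor $\log^4n$ and with a constant fraction of arbitrary layers. Unlike their theorem, it gives no useful rate of convergence.
\item Any $\eps>0$ lets the adversary erase the signal on a constant fraction of the nodes in $\sum_lA_l$. So the theorem cannot be obtained by applying a robust single-graph method to the sum.
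\end{itemize}

\subsection{A matching low-degree lower bound}

Following \citet{schramm}, we say that an estimator has degree $D$ if each $\widehat\Theta_l(i,j)$ is a polynomial of degree at most $D$ in the entries of $A$. Its coefficients may depend on all model parameters.

\begin{theorem}[Optimality of the risk curve]\label{thm:lower}
Suppose that $D\ge1$ and $DL(np)^2\to0$. There is an adversary against which all estimators of degree $D$ satisfy
$$
\liminf_{n\to\infty}\EE\,\calL(\widehat\Theta)\ge V(\eps).
$$
This adversary draws its layers from block models and never looks at the genuine edges.
\end{theorem}

For instance, if $L=n$ and $Lnp\le n^{1/2-\gamma}$, the theorem covers all degrees $o(n^{2\gamma})$. The adversary creates a planted constraint satisfaction problem with no pairwise signal, a source of hardness identified by \citet{fpv}. The closest earlier result is that of \citet{lzz}. They treated detection in one uncontaminated model, which has $\eps_*=0$.

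\subsection{Hardness from noisy XOR}

Low-degree bounds are evidence of hardness and not a proof of it \citep{wein}. Indeed, the general low-degree conjecture is false \citep{mao}. We therefore add a reduction. It starts from the following assumption in the line of \citet{feige} and \citet{alekhnovich}, stated with indices drawn with replacement.

\begin{conjecture}[Noisy XOR]\label{conj}
Fix $k\ge3$, $\eta\in(0,1)$ and $\gamma>0$. Let $x$ be uniform in $\{\pm1\}^N$. A sample consists of a uniform tuple $(t_1,\dots,t_k)\in[N]^k$ and a random sign with mean $\eta x_{t_1}\cdots x_{t_k}$. Given $N^{k/2-\gamma}$ samples that are independent given $x$, every polynomial-time test has advantage $o(1)$ in distinguishing them from samples with uniform signs.
\end{conjecture}

\begin{theorem}\label{thm:xor}
Let $m=1$, let the labels be uniform signs, and let $B_1(a,b)=(1+\lambda ab)/2$ with $0<\lambda<1$, so that $\eps_*=\lambda/(1+\lambda)$. Let $L=n$ and $Lnp=n^{1/2-\gamma}$ with $0<\gamma<1/2$. Suppose that $\eps_*<2^{-r}\le\eps$ for an integer $r\ge1$. Under Conjecture~\ref{conj}, no polynomial-time estimator is consistent.
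\end{theorem}

Under the conjecture, the breakdown point of polynomial-time estimators in this model thus lies between $\eps_*$ and $2\eps_*$. The two bounds in Theorems~\ref{thm:upper} and~\ref{thm:xor} meet as $\eps_*$ increases to a power of $1/2$.

\subsection{Consistency beyond the breakdown point}

\begin{theorem}\label{thm:pool}
Let $\eps<1$ be arbitrary.
\begin{enumerate}
\item Certified pooling with $\calM_0$ and $\zeta=d^{-1/6}$ is consistent.
\item If $\delta=\log^2n/(\sqrt Lnp)\to0$, then certified pooling with $\calM_1$ and $\zeta=\delta^{1/3}$ is consistent and runs in polynomial time.
\end{enumerate}
\end{theorem}

The first part shows that $\eps_*$ is not a statistical limit. The second shows that the range of densities in Theorem~\ref{thm:lower} is the right one up to logarithmic factors. At essentially the density that \citet{leilin} need for clean data, one can tolerate any fixed fraction of arbitrary layers.

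\section{Examples}\label{sec:ex}

\subsection{Planted partitions}
Let $m=1$, with $K\ge2$ equally likely communities. Let $B_1$ equal $\alpha$ on the diagonal and $\beta\ne\alpha$ elsewhere. Every partition is equitable. A cell of $t\ge2$ communities contributes the ratio $t\max(\alpha,\beta)/(\alpha+(t-1)\beta)$, and $c(\calQ)$ is the largest of these ratios. Hence
$$
\eps_*=\frac{\alpha-\beta}{2\alpha}\quad\text{if }\alpha>\beta,\qquad\qquad
\eps_*=\frac{\beta-\alpha}{K\beta}\quad\text{if }\alpha<\beta.
$$
The cheapest attack merges two communities in the first case and all of them in the second.

\subsection{Independent local memberships}
Let the global label be uniform on $\{\pm1\}^m$. Let $\pi_s=1/m$ and $B_s(a,b)=(1+\lambda a_sb_s)/2$ with $0<\lambda\le1$. For an equitable partition, the space of functions that are constant on cells is invariant under every $B_s$. So each coordinate $a_s$ either belongs to this space or is orthogonal to it. If $t$ coordinates are orthogonal, their classes form one group, and $c=1+t\lambda/m$ and $v=t\lambda^2/(4m)$. Every $t$ occurs, by forgetting $t$ coordinates. Therefore
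$$
\eps_*=\frac\lambda{m+\lambda},\qquad
V(\eps)=\frac{\lambda^2}{4m}\min\Big\{m,\Big\lfloor\frac{m\eps}{\lambda(1-\eps)}\Big\rfloor\Big\}.
$$
The classes are lost one at a time. The first simulation design of \citet{jing} has $m=3$ and $\lambda=3/7$, which gives $\eps_*=1/8$.

\subsection{Distinct degrees}
Suppose that the vectors $(\sum_b\rho_bB_s(a,b))_{s\in[m]}$ are different for different $a$. Then no equitable partition merges two labels, and $\eps_*=1$. ACR is consistent at the optimal sparsity even if $99\%$ of the layers are adversarial.

\section{Conclusion and discussion}\label{sec:disc}

For every fixed MMSBM and every contamination level, we have given an efficient algorithm and a low-degree lower bound with the same limiting risk. The worst adversary is a simple one: it chooses an equitable partition that it can afford and cancels everything finer.

Several questions remain. The number of cells in ACR may grow like a tower, so the proved convergence is extremely slow. A practical method with the same breakdown point would be valuable, as would the optimal misclassification rate. Our reduction covers two communities and is tight only near powers of $1/2$, so the general lower bound rests on the low-degree model. We have also not treated growing $K$ or $m$.

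\section{Proofs}\label{sec:proofs}

The symbols $\bE$ and $\bP$ refer to a uniform index $(i,j,l)\in[n]^2\times[L]$, with the data held fixed.

\subsection{Proof of Lemma~\ref{lem:disc}}

The bounds on $|\calV_a|$ and $|G_s|$ follow from Chebyshev's inequality. Now condition on all labels, and consider $X$ before trimming. For fixed $S,T,U$, the quantity $nd\,(X-\Theta)[S,T,U]$ is a sum of independent centered variables bounded by $2$, with total variance at most $4nd$. By Bernstein's inequality, its absolute value exceeds $C_0n\sqrt d$ with probability at most $2e^{-4n}$, for a large absolute constant $C_0$. There are at most $8^n$ triples. So, with probability tending to one, the discrepancy before trimming is at most $\delta_0=C_0d^{-1/2}$.

Let $U_0$ be the set of genuine layers that are trimmed, and let $w=X[[n],[n],U_0]$ be their mass before trimming. Then $w\ge2|U_0|/L$ and $w\le|U_0|/L+\delta_0$, so $w\le2\delta_0$. The discrepancy after trimming is thus at most $3\delta_0$. \qed

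\subsection{Proof of Lemma~\ref{lem:cert}}

Condition on all labels. Since $L\le n$ and $\delta\to0$, we have $n^2p\gg\sqrt n$. By Bernstein's inequality, with probability tending to one no genuine layer is trimmed. We may therefore work with $\Delta_l=A_l/p-\Theta_l$ for $l\in G$.

Write $\Delta_l=\sum_e\xi_{le}E_e$. Here $e$ runs over unordered pairs, including loops, and $E_e$ is the adjacency matrix of $e$. The $\xi_{le}$ are independent and centered, with $|\xi_{le}|\le1/p$ and $\EE\xi_{le}^2\le1/p$. Also $\sum_eE_e^2=nI$. Decompose
$$
\Delta_l\otimes\Delta_l=J_l+Z_l,\qquad J_l=\sum_e\xi_{le}^2\,E_e\otimes E_e,\qquad
Z_l=\sum_{e<e'}\xi_{le}\xi_{le'}(E_e\otimes E_{e'}+E_{e'}\otimes E_e).
$$
For $M\in\calM_1$, the matrix $M^\sharp$ has entries bounded by $1$ and nuclear norm at most $n^2$. Hence
\begin{equation}\label{eq:split}
\sup_{M\in\calM_1}\frac1L\sum_{l\in G}\|\Delta_l\|_M^2\le\frac4{Ln^4}\sum_{l\in G}\sum_e\xi_{le}^2+\frac1{Ln^2}\Big\|\sum_{l\in G}Z_l\Big\|.
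\end{equation}

The $Z_l$ are independent and centered. The products $\xi_{le}\xi_{le'}$ are uncorrelated, and $(U+U')^2\preceq2U^2+2U'^2$ for symmetric matrices. Therefore
$$
\EE Z_l^2\preceq2p^{-2}\Big(\sum_eE_e^2\Big)\otimes\Big(\sum_eE_e^2\Big)=2(n/p)^2I.
$$
The symmetric nonnegative matrix $J_l$ has row sums at most $\max_i\sum_j\Delta_l(i,j)^2\le\|\Delta_l\|^2$. So $\|Z_l\|\le2\|\Delta_l\|^2$. Apply (T3) to each $\Delta_l$, take a union bound over $l$, and integrate the tail. This gives
$$
\big(\EE\max_l\|\Delta_l\|^4\big)^{1/2}\le C\big(np^{-1}\log n+p^{-2}\log^2n\big).
$$
By (T4), the expectation of the right side of \eqref{eq:split} is at most
$$
C\Big(\frac1{n^2p}+\frac{\sqrt{\log n}}{\sqrt Lnp}+\frac{\log^2n}{Lnp}+\frac{\log^3n}{L(np)^2}\Big)=O(\delta).
$$
Markov's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

Use the potential $\Phi=\bE(1+\bar X)^{-1}\in[0,1]$. Consider a round with score $\iota$. Let $x$ and $y$ be the values of $\bar X$ at the uniform index before and after the refinement. The mean of $y$ on an old block is $x$, and
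$$
\frac1{1+y}-\frac1{1+x}+\frac{y-x}{(1+x)^2}=\frac{(y-x)^2}{(1+x)^2(1+y)}.
$$
Since $\bE[(1+y)/(1+x)]=1$, the Cauchy--Schwarz inequality shows that $\Phi$ increases by
$$
\bE\frac{(y-x)^2}{(1+x)^2(1+y)}\ge\Big(\bE\frac{|y-x|}{(1+x)^{3/2}}\Big)^2\ge\frac{\iota^2}4.
$$
The last step holds because each of the two product sets found in an old block is a union of new blocks.

Hence the least score among $T$ rounds is at most $2/\sqrt T$. If both partitions have at most $k$ cells, they have at most $k2^{3k^2}$ cells after one more round. Since $d\to\infty$, the number of rounds tends to infinity uniformly over inputs. By (T1), the sum of the maxima is at most a constant times the score. \qed

\subsection{Proof of Lemma~\ref{lem:pool}}

Call $(l,k)$ a matched pair if both layers lie in the same $G_s$. Comparing $W$ with the zero matrix gives $F(W)\le2$, so
\begin{equation}\label{eq:dir}
L^{-2}\sum_{l,k}W_{lk}\|X_l-X_k\|_M^2\le2\zeta\qquad\text{for all }M\in\calM.
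\end{equation}
Next, raise $W$ to $1$ on all matched pairs. By the hypothesis and the triangle inequality, this adds at most $4\zeta$ to the second term of $F$. Near-optimality then gives $L^{-2}\sum_{\rm matched}(1-W_{lk})\le5\zeta$. So all but $O(\zeta L)$ layers $l\in G_s$ satisfy
\begin{equation}\label{eq:row}
\sum_kW_{lk}\ge|G_s|/2.
\end{equation}

Fix $s$, and let $\Theta$ be the common mean matrix of class $s$. Put $h_k=L^{-1}\sum_{l\in G_s}W_{lk}$ and $N_s=\{k:h_k\ge\sqrt\zeta\}$. For sign vectors $u,v$, let $f_k=u^\top(X_k-\Theta)v/n^2$. Trimming gives $|f_k|\le3$ for every layer $k$. Use $f_k^2\le2(f_k-f_l)^2+2f_l^2$, together with \eqref{eq:dir}, the hypothesis and $\calM_0\subseteq\calM$. This yields
$$
L^{-1}\sum_kh_kf_k^2\le4\zeta+2\zeta^2\le6\zeta,\qquad\text{so}\qquad L^{-1}\sum_{k\in N_s}|f_k|\le3\zeta^{1/4}.
$$
The set $N_s$ does not depend on $u$ and $v$. Therefore, for every $l$,
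$$
\frac1{Ln^2}\Big\|\sum_kW_{lk}(X_k-\Theta)\Big\|_{\infty\to1}\le3\zeta^{1/4}+\frac3L\sum_{k\notin N_s}W_{lk}.
$$
Summed over $l\in G_s$, the last term is at most $3L\sqrt\zeta$. So the sum of $\|\mu_l-\Theta\|_{\infty\to1}$ over the layers $l\in G_s$ that satisfy \eqref{eq:row} is $O(Ln^2\zeta^{1/4})$.

Finally, $\gamma_2(\Theta)\le\sqrt K$, since $\Theta(i,j)$ is the inner product of a row of $B_s$ and a coordinate vector. The projection inequality and (T2) give
$$
\|\widehat\Theta_l-\Theta\|_{\rm F}^2\le\langle\mu_l-\Theta,\widehat\Theta_l-\Theta\rangle\le4\sqrt K\,\|\mu_l-\Theta\|_{\infty\to1}.
$$
Clipping can only reduce the error. Each of the $O(\zeta L)$ remaining genuine layers has squared error at most $n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The loss is bounded and $\PP(\calE)\to1$. It therefore suffices to take any sequence of data sets that satisfy $\calE$, with any arbitrary layers, and to find a subsequence along which $\lim\calL\le V(\eps)$.

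Let $(\calP,\calR)$ be the selected pair. Let $P,P',R$ be the cells that contain the uniform indices $i,j,l$. They are independent. Let $x$ be the average of $X$ on $P\times P'\times R$, and put
$$
\nu_P(a)=\frac{|P\cap\calV_a|}{|P|},\qquad w_R(s)=\frac{|R\cap G_s|}{|R|}.
$$
We regard $\nu_P$ as a column vector. Note that $\bE\nu_P(a)\to\rho_a$ and $\bE w_R(s)\to(1-\eps)\pi_s$. We write $\xi\approx0$ if $\xi\to0$ in $\bP$-probability. For bounded $\xi$ this is equivalent to $\bE|\xi|\to0$.

\paragraph{Step 1: two consequences of regularity.}
For all $a,b,s$, we claim that
\begin{align}
\nu_P(a)\,w_R(s)\,\big|(B_s\nu_{P'})(a)-x\big|&\approx0,\label{eq:one}\\
\nu_P(a)\,\nu_{P'}(b)\,\Big(\sum_tw_R(t)B_t(a,b)-x\Big)_+&\approx0.\label{eq:two}
\end{align}
Fix a block and let $\omega=|P||P'||R|/(n^2L)$ be its probability. By \eqref{eq:disc},
$$
(X-\bar X)[P\cap\calV_a,P',R\cap G_s]=\omega\,\nu_P(a)w_R(s)\big((B_s\nu_{P'})(a)-x\big)+O(d^{-1/2}).
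$$
The arbitrary layers are nonnegative, so \eqref{eq:disc} also gives
$$
(X-\bar X)[P\cap\calV_a,P'\cap\calV_b,R]\ge\omega\,\nu_P(a)\nu_{P'}(b)\Big(\sum_tw_R(t)B_t(a,b)-x\Big)-Cd^{-1/2}.
$$
Both product sets are allowed in \eqref{eq:cuts}. There are at most $d^{3/7}$ blocks, so the errors sum to $o(1)$. By Lemma~\ref{lem:reg}, the left sides of \eqref{eq:one} and \eqref{eq:two}, divided by $(1+x)^{3/2}$, tend to zero in mean. Trimming gives $\bE x\le2$, so $x$ is bounded in probability. The claim follows.

\paragraph{Step 2: the labels that remain mixed form an equitable partition.}
Pass to a subsequence along which $\bE[\nu_P(a)\nu_P(a')]$ has a limit $\kappa(a,a')$ for all $a,a'$. Let $\calQ$ be the partition of $[K]$ into connected components of the graph $\{\kappa>0\}$, and let $\Pi$ be its averaging matrix. By definition,
\begin{equation}\label{eq:pure}
\nu_{P'}(b)\,\nu_{P'}(b')\approx0\qquad\text{if $b$ and $b'$ lie in different cells of $\calQ$}.
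\end{equation}
Apply \eqref{eq:one} to $a$ and to $a'$, and eliminate $x$ by the triangle inequality:
$$
\nu_P(a)\nu_P(a')\cdot w_R(s)\cdot\big|(B_s\nu_{P'})(a)-(B_s\nu_{P'})(a')\big|\approx0.
$$
The three factors are bounded and independent. If $\kappa(a,a')>0$, the means of the first two have positive limits, so the third tends to zero. By connectivity, this holds for all $a,a'$ in the same cell. Thus
\begin{equation}\label{eq:flat}
(B_s-\Pi B_s)\nu_{P'}\approx0.
\end{equation}
For $Q\in\calQ$, multiply \eqref{eq:flat} by $\sum_{a\in Q}\nu_{P'}(a)$ and take the mean. Since $\sum_{a\in Q}\kappa(a,b)=\rho_b{\bf1}\{b\in Q\}$, we obtain $(B_s-\Pi B_s)\Pi^\top=0$. So $\calQ$ is equitable, and $\Pi B_s=\bar B_s$. Now \eqref{eq:flat} and \eqref{eq:pure} give
\begin{equation}\label{eq:profile}
\nu_{P'}(b)\,\big|(B_s\nu_{P'})(a)-\bar B_s(a,b)\big|\approx0.
\end{equation}

\paragraph{Step 3: the adversary must have paid for $\calQ$.}
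By \eqref{eq:one} and \eqref{eq:profile},
\begin{equation}\label{eq:three}
\nu_P(a)\nu_{P'}(b)\,w_R(s)\,|\bar B_s(a,b)-x|\approx0.
\end{equation}
We eliminate $x$ from \eqref{eq:three} in two ways. Each time, what remains is $\nu_P(a)\nu_{P'}(b)$ times a bounded function of $R$, and independence lets us drop the first factor. Write $w_R(g)=\sum_{s\in g}w_R(s)$ for a group $g$.

First, use \eqref{eq:three} for classes in two different groups, at an entry $(a,b)$ where their averages differ. This gives
\begin{equation}\label{eq:disjoint}
w_R(g)\,w_R(g')\approx0\qquad\text{for }g\ne g'.
\end{equation}
Second, fix $g,a,b$ and put $\xi=\sum_{s\in g}w_R(s)B_s(a,b)$. Combining \eqref{eq:three} with \eqref{eq:two} gives $w_R(g)(\xi-\bar B_g(a,b))_+\approx0$. Since $(\xi-\bar B_g(a,b))_+\le\xi\le w_R(g)$, it follows that $(\xi-\bar B_g(a,b))_+\approx0$.

Let $\Omega_g$ be the event that the group $g$ maximizes $w_R(\cdot)$, with ties broken in a fixed order. These events are disjoint. By \eqref{eq:disjoint}, $w_R(g){\bf1}_{\Omega_g^c}\approx0$. Hence $(\xi-{\bf1}_{\Omega_g}\bar B_g(a,b))_+\approx0$. Taking means,
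$$
(1-\eps)\sum_{s\in g}\pi_sB_s(a,b)\le\bP(\Omega_g)\,\bar B_g(a,b)+o(1)\qquad\text{for all }a,b.
$$
So $(1-\eps)c_g\le\bP(\Omega_g)+o(1)$. Summing over $g$ gives $(1-\eps)c(\calQ)\le1$.

\paragraph{Step 4: the loss.}
Consider $\widehat\Theta$ before clipping. For each pair of node cells, split $G_s$ by the sign of the deviation on that pair and apply \eqref{eq:disc} to both parts. This gives
$$
\bE\Big[{\bf1}\{l\in G_s\}\,\big|\widehat\Theta_l(i,j)-\nu_P^\top B_s\nu_{P'}\big|\Big]\le Cd^{2/7}d^{-1/2}\to0.
$$
By \eqref{eq:flat}, $\nu_P^\top(B_s-\bar B_s)\nu_{P'}\approx0$. The number $\nu_P^\top\bar B_s\nu_{P'}$ is the mean of $\bar B_s(z_{i'},z_{j'})$ for uniform $i'\in P$ and $j'\in P'$. By \eqref{eq:pure}, with probability tending to one $z_{i'}$ lies in the same cell of $\calQ$ as $z_i$, and likewise for $j'$ and $j$. Therefore
$$
{\bf1}\{l\in G_s\}\big(\widehat\Theta_l(i,j)-\bar B_s(z_i,z_j)\big)\approx0.
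$$
This remains true after clipping. By bounded convergence, $\calL\to v(\calQ)$. By Step 3, $v(\calQ)\le V(\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The adversary.}
Let $\calQ$ attain $V(\eps)$. Choose numbers $\tilde c_g\ge c_g$ with $\sum_g\tilde c_g=1/(1-\eps)$. For each group with $\tilde c_g>\pi_g$, define a new layer type $g^\dagger$ by
$$
B_{g^\dagger}=\frac{\tilde c_g\bar B_g-\sum_{s\in g}\pi_sB_s}{\tilde c_g-\pi_g}.
$$
This matrix is nonnegative by the definition of $c_g$. The adversary gives each of its layers the type $g^\dagger$ with probability $(1-\eps)(\tilde c_g-\pi_g)/\eps$, independently. It then draws edges with probabilities $pB_{g^\dagger}(z_i,z_j)$. This is possible for large $n$, since $p\to0$. The types $y_l$ of all $L$ layers are now i.i.d. We count $g^\dagger$ as a member of the group $g$.

Let $\calF$ record the $\calQ$-cell of every node and the group $g(l)$ of every layer. Given $\calF$, all $z_i$ and $y_l$ are independent. For $e=(i,j,l)$ with $i\le j$, the number $\bar b_e=\bar B_{g(l)}(z_i,z_j)$ is determined by $\calF$. Put $r_e=B_{y_l}(z_i,z_j)-\bar b_e$. Given $\calF$, this residual has two properties.
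\begin{itemize}
\item[(i)] Its average over $y_l$ alone is zero, by the definition of $B_{g^\dagger}$. If $\tilde c_g=\pi_g$, this follows instead from $c_g=\pi_g$.
\item[(ii)] If $i\ne j$, its average over $z_i$ alone is zero, and so is its average over $z_j$ alone. Indeed, $\Pi B_y=B_y\Pi^\top=\bar B_g$ for every type $y$ in $g$, including $g^\dagger$.
\end{itemize}

\paragraph{Revealing a support.}
Let $\beta\ge1$ be a constant that bounds the entries of all $B_y$. We can write $A_e=H_eA_e'$. Here the $H_e$ are i.i.d.\ ${\rm Bern}(\beta p)$ and independent of everything else, and the $A_e'$ are conditionally independent ${\rm Bern}(B_{y_l}(z_i,z_j)/\beta)$. Identify $H$ with its support. Given $H$ and $\calF$, a polynomial of degree at most $2D$ in $A$ is a linear combination of the products
$$
\chi_\Gamma=\prod_{e\in\Gamma}(\beta A'_e-\bar b_e),\qquad\Gamma\subseteq H,\quad|\Gamma|\le2D.
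$$

Fix a target $e_0=(i_0,j_0,l_0)$ with $i_0\ne j_0$. Call a nonempty set $\Gamma$ \emph{closed} if no node or layer outside the target occurs in it exactly once. A loop counts as two occurrences of its node. Suppose that $\Gamma$ is nonempty and not closed. By (i) and (ii), every function $\phi$ of $(z_{i_0},z_{j_0},y_{l_0})$ satisfies
\begin{equation}\label{eq:orth}
\EE[\phi\chi_\Gamma\mid H,\calF]=\EE\Big[\phi\prod_{e\in\Gamma}r_e\,\Big|\,\calF\Big]=0.
\end{equation}

A closed set of size $k$ involves at most $k$ nodes and at most $k/2$ layers outside the target. We have $D/L=DL(np)^2/d^2\to0$, so $2D\le L\le n$ for large $n$. For $k\le2D$, the number of closed sets of size $k$ is therefore at most
$$
\Big(\frac{en}k\Big)^k\Big(\frac{2eL}k\Big)^{k/2}\binom{(k+2)^2(k+1)}k\le\big(Cn\sqrt{Lk}\big)^k.
$$
So $H$ contains a closed set of size at most $2D$ with probability at most $\sum_{k\ge1}(Cnp\sqrt{LD})^k=o(1)$.

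\paragraph{The risk.}
Suppose that $H$ contains no such set. Let $f=\widehat\Theta_{l_0}(i_0,j_0)$ and $I={\bf1}\{l_0\in G\}$. Apply \eqref{eq:orth} with $\phi=Ir_{e_0}$. By (ii), this $\phi$ has conditional mean zero, which handles $\Gamma=\emptyset$ as well. Hence $\EE[Ir_{e_0}(f-\bar b_{e_0})\mid H,\calF]=0$, and
$$
\EE\big[I(f-\bar b_{e_0}-r_{e_0})^2\mid H,\calF\big]\ge\EE[Ir_{e_0}^2\mid\calF].
$$
For all other $H$, the left side is nonnegative. Since $H$ is independent of $\calF$,
$$
\EE\big[I(f-\Theta_{l_0}(i_0,j_0))^2\big]\ge(1-o(1))\,\EE[Ir_{e_0}^2]=(1-o(1))(1-\eps)v(\calQ).
$$
The error term is uniform over targets and estimators. Summing over all targets proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:xor}}

Put $b=2^{r-1}$, $k=3b$ and $\eta=\lambda(2^r-1)$. The condition $\eps_*<2^{-r}$ says that $\eta<1$. Let $N>2^r$ be prime, identify $[N]$ with $\FF_N$, and put $n=L=N^b$. We turn a consistent polynomial-time estimator into a test for noisy $k$-XOR.

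\paragraph{Nodes and layers.}
A node is a tuple $i\in\FF_N^b$. A layer is a polynomial $l$ over $\FF_N$ of degree less than $b$. Fix distinct points $q_t\in\FF_N$ indexed by the nonzero $t\in\FF_2^r$. Draw independent uniform signs $\tau_i$ and independent uniform characters $\psi_l$ of $\FF_2^r$. In terms of the secret $x$, define
$$
z_i=\tau_i\,x_{i_1}\cdots x_{i_b},\qquad
\chi_l(u)=\psi_l(u)\prod_{t:\langle u,t\rangle=1}x_{l(q_t)},\qquad u\in\FF_2^r.
$$
The last product is a character as a function of $u$. So the $z_i$ are uniform signs, the $\chi_l$ are uniform characters, and all of them are independent.

\paragraph{Edges.}
Take a Poisson number of samples with mean $n^3p$. Read each sample as two nodes $i,j$, a third tuple in $\FF_N^b$, and a sign $\sigma$. Draw a uniform nonzero $u\in\FF_2^r$. Exactly $b$ values of $t$ have $\langle u,t\rangle=1$. Let $l$ be the unique layer whose values at the corresponding points $q_t$, taken in a fixed order, form the third tuple. Then $(i,j,l,u)$ is uniform. Accept the sample if $i\le j$ and $\sigma\tau_i\tau_j\psi_l(u)=-1$. This rule does not use $x$.

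Given $z$ and $\chi$, the numbers of accepted samples at the positions $(i,j,l)$ with $i\le j$ are independent Poisson variables with means
$$
\frac p2\Big(1-\eta z_iz_j\,\frac1{2^r-1}\sum_{u\ne0}\chi_l(u)\Big).
$$
If $\chi_l$ is nontrivial, the sum is $-1$ and the mean is $p(1+\lambda z_iz_j)/2$. This happens independently across layers, with probability $1-2^{-r}\ge1-\eps$. Regard each such layer as genuine with probability $(1-\eps)/(1-2^{-r})$, and regard all other layers as arbitrary.

Place an edge wherever the count is positive. For $\theta\le p$, the squared Hellinger distance between ${\rm Bern}(1-e^{-\theta})$ and ${\rm Bern}(\theta)$ is $O(p^3)$. Since $n^3p^3\to0$, the joint law of the labels and the network is within total variation $o(1)$ of an instance of our model.

\paragraph{The test.}
Run the estimator on this network and clip its output to $[0,1]$. Form counts $A'$ from a second batch of samples, with the same $\tau$ and $\psi$. Choose a uniform layer $l$ and compute
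$$
T=\sum_{i\le j}\big(\widehat\Theta_l(i,j)-\tfrac12\big)\big(A'_l(i,j)-\tfrac p2\big).
$$
Condition on everything except the second batch. The variance of $T$ is $O(n^2p)$, and $n^2p\to\infty$. If the signs are uniform, $T$ has mean zero. In the planted case, with probability $1-\eps-o(1)$ the layer $l$ is genuine and $\|\widehat\Theta_l-\Theta_l\|_{\rm F}=o(n)$. Then $T$ has mean $(\lambda^2/8+o(1))n^2p$.

So the test $T>\lambda^2n^2p/16$ has advantage at least $1-\eps-o(1)$. With probability tending to one it uses at most $3n^3p=3N^{k/2-b\gamma}\le N^{k/2-\gamma/2}$ samples. This contradicts Conjecture~\ref{conj}. \qed

\subsection{Proof of Theorem~\ref{thm:pool}}

For the first part, suppose that $\calE$ holds. For sign vectors $u,v$ and $l\in G$, put $f_l=u^\top(X_l-\Theta_l)v/n^2$, so that $|f_l|\le3$. Split the three index sets by the signs of $u_i$, $v_j$ and $f_l$. Eight applications of \eqref{eq:disc} give
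$$
\frac1L\sum_{l\in G}f_l^2\le\frac3L\sum_{l\in G}|f_l|\le Cd^{-1/2}\le\zeta^2
$$
for large $n$. This is the hypothesis of Lemma~\ref{lem:pool} for $\calM_0$. For the second part, Lemmas~\ref{lem:disc} and~\ref{lem:cert} give that hypothesis for $\calM_1$.

In both cases, $\calL\le C\zeta^{1/4}\to0$ for all adversaries, on an event whose probability tends to one. The loss is bounded, so the risk tends to zero. \qed

\end{document}
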